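# Output Entropy Matters: Sparse Random Embeddings Cannot Stretch a Vector Unnoticed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for very sparse random embeddings assume that the input has high entropy. We ask whether such an embedding can fail when its *output* has high entropy. One explicit Orlicz norm answers the question for every input and every sparsity, with exponentially small failure probability. Evaluated on the output, it bounds the stretching, with the optimal constant 2. Evaluated on the input, it bounds the shrinking. Up to constants and the error of a Gaussian projection, no symmetric norm gives a better bound on the stretching. The output also reveals shrinking, up to a sharp limit: $\log(1/\delta)$ must stay below the entropy of one column of the matrix.

The proofs rest on three facts:

(a) a two-point inequality for a Gaussian density plus a constant;
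(b) exponential moment inequalities for sparse embeddings that need no assumption on the input;
(c) a comparison between the heavy coordinates of the input and those of the output.

**Keywords and phrases:** Sparse Projections, Feature Hashing, Rényi Entropy, Self-Normalized Inequalities

## 1 Introduction

The Johnson–Lindenstrauss lemma [6] says that a random linear map into dimension $m=\Theta(d\epsilon^{-2})$, where $d=\log(1/\delta)$, preserves the length of a given vector up to a factor $1\pm\epsilon$ with probability $1-\delta$. Kane and Nelson [8] showed that $s=\Theta(d/\epsilon)$ nonzero entries per column suffice. Feature hashing [16] uses $s=1$, and then the input must be well spread. Freksen, Kamma and Larsen [4] found that, at this dimension, the tight condition on a unit vector $x$ is

$$\|x\|_\infty^2\lesssim \epsilon\cdot\min\{1/d,\ \log^2(1/\epsilon)/d^2\}. \tag{1}$$

Jagadeesan [5] extended the tradeoff to all $s$. Skorski [13] replaced $\|x\|_\infty$ by a statistic close to a Rényi entropy of the distribution $(x_i^2)$.

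These results leave two issues.

1. **The hypothesis concerns data that may no longer exist.** The input is often a stream, or the difference of two vectors of which only the sketches were kept.
2. **All failures are counted alike.** The term of order $d^{-2}$ in (1) comes from many coordinates falling into one bucket. This leaves a spike in the output, so it could be detected.

Both lead to the following question.

$$\textbf{Can a sparse embedding fail while its output has high entropy?}$$

Error estimates computed from a sketch have been studied for other purposes. Ting [15] gives confidence intervals for point queries in Count-Min. Lopes, Wang and Mahoney [11] bootstrap the error of sketched matrix products. Their guarantee has an additive error in probability, so it does not reach the exponentially small $\delta$ needed for union bounds. Medians over $\Theta(d)$ independent tables [14] estimate the norm at such confidence, but need $\Theta(d)$ updates per coordinate. The closest tools are self-normalized inequalities [1, 3], which we compare with in Remark 8. To our knowledge, the question above has not been studied.

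## 2 Our Contribution

### 2.1 Distortion and Entropy of the Output

We use the matrix of [13]. The columns of $A\in\mathbb R^{m\times n}$ are independent and uniform among the vectors with exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$. Write

$$y=Ax,\qquad Z=\|y\|_2^2-\|x\|_2^2 .$$

Let $\tilde x\in\mathbb R^{ns}$ list each number $x_i/\sqrt s$ exactly $s$ times. Up to signs and zeros, this is what the output would be without collisions. Squares of vectors are taken coordinatewise.

Throughout, $1\le s\le m$, and $d$ is an integer with $1\le d\le m/30$. Our measure of concentration is the Orlicz norm

$$\rho(w)=\inf\Big\{t>0:\ \sum_r\Psi\big(d|w_r|/t\big)\le d\Big\},\qquad \Psi(u)=\log\big(1+\beta(e^u-1)\big),\qquad \beta=\sqrt{d/m}. \tag{2}$$

It does not depend on $s$ or $n$, and it can be computed by bisection.

**Theorem 1.** *For every sparsity $s$ and every $x$,*

$$\Pr[Z>2\rho(y^2)]\le 4d^2e^{-d},\qquad \Pr[Z>6\rho(y^2)]\le e^{-d},\qquad \Pr[Z<-7\rho(\tilde x^2)]\le e^{-d}.$$

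**Remark 2 (Intuition).** The function $\Psi$ is the log-moment generating function of a Bernoulli variable with mean $\beta$. Thus $2\rho(y^2)$ is a Chernoff bound, at level $e^{-d}$, for the energy in a random $\beta$-fraction of the output coordinates. The quadratic error is controlled by a linear chaos with observable coefficients. Norms of this type go back to Latała [9].

**Remark 3 (Rényi entropy).** Let $H_\alpha(y)$ be the Rényi entropy of order $\alpha$ of the distribution $y^2/\|y\|_2^2$. By Proposition 14, for all $1<\alpha\le\infty$ at once,

$$\rho(y^2)/\|y\|_2^2\le 2\sqrt{d/m}+2\big(d\,e^{-H_\alpha(y)}\big)^{1-1/\alpha}. \tag{3}$$

So when $m\ge d\epsilon^{-2}$, output min-entropy $\log(d/\epsilon)$ certifies stretching $O(\epsilon)$, whatever the input and the sparsity. The bound (3) also holds for $\tilde x$, whose entropy is $H_\alpha(x)+\log s$.

**Remark 4 (The constant 2 is optimal).** Take a flat unit vector $x$ and let $n\to\infty$, so that $y$ tends to $N(0,I/m)$. Then let $m\to\infty$ with $d$ fixed. Since $\beta u\le\Psi(u)\le\beta ue^u$, we get $\rho(y^2)/\beta\to1$ in probability, while $Z/\beta$ tends to $N(0,2/d)$. The bound $\kappa\rho(y^2)$ therefore fails with limiting probability $e^{-(\kappa^2/4+o(1))d}$, where $o(1)$ refers to $d\to\infty$.

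Whether shrinking is visible in the output depends on the entropy of one column,

$$H_{\rm col}=\log\Big(2^s\binom ms\Big).$$

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following hold.*

(a) *For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $d\le(1-\gamma)H_{\rm col}$ and $d\le c_0m$, then every $x$ satisfies*
$$\Pr\big[|Z|>C_\gamma\,\rho(y^2)\big]\le3e^{-d}.$$

(b) *For every function $U:\mathbb R^m\to[0,\infty)$ there is $x$ with $\Pr[|Z|>U(y)]\ge e^{-H_{\rm col}}$.*

Two-sided certificates thus have a sharp threshold at $\log(1/\delta)\sim H_{\rm col}$. Sparsity $s=\lceil 2d/\log(m/d)\rceil$ is enough for them.

Next we show that the certificate is small on good inputs, and that it is essentially the smallest possible. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 6.** *There is an absolute constant $C$ such that the following hold.*

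(a) *Every $x$ satisfies $\mathbb E\rho(y^2)\le C\rho(\tilde x^2)$.*

(b) *Fix $m$, $s$ and $d\ge4\log m$. Let $\|\cdot\|_*$ be a symmetric norm on $\mathbb R^m$ with $\Pr[Z>\|y^2\|_*]\le e^{-d}$ for all $n$ and $x$. Then for every $x$, with probability at least $0.9$,*
$$\rho(y^2)\le C\big(\|y^2\|_*+\beta\|y\|_2^2\big).$$
*If $s=1$, this inequality holds for all $y\in\mathbb R^m$.*

The term $\beta\|y\|_2^2$ is the order of the error of a dense Gaussian projection. Part (b) concerns symmetric norms of $y^2$, which include the $\ell_\alpha$ norms behind Rényi entropies. We make no claim about arbitrary functions of $y$.

Because the failure probability is exponentially small, the input may even be chosen from a subspace after $A$ has been seen.

**Corollary 7.** *Fix a subspace of dimension $k$, and let $d\ge20k\log m$. With probability at least $1-e^{-d/2}$, all $x$ in the subspace satisfy $Z\le3\rho(y^2)$.*

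This applies to feature hashing with $m=O(k\log k)$, although an oblivious subspace embedding with $s=1$ needs $m=\Omega(k^2)$ [12].

**Remark 8 (Comparison with earlier bounds).** Let $\epsilon$ be small and $m=\Theta(d\epsilon^{-2})$, and let $x$ be a unit vector with $\|x\|_\infty^2\le\epsilon s/d$. Then $\rho(\tilde x^2)=O(\epsilon)$. By Theorem 6(a) and the variance bound (6) below, the test $\rho(y^2)\le O(\epsilon)\|y\|_2^2$ passes with probability $0.9$. By Theorem 1, the probability that it passes while $|Z|$ exceeds $O(\epsilon)$ is at most $2e^{-d}$. So the $d^{-2}$ term of the tight condition (1) disappears when only undetected failures are counted. For $d\ge\log^2(1/\epsilon)$, the admissible $\|x\|_\infty^2$ grows by a factor of order $d/\log^2(1/\epsilon)$.

Classical self-normalization treats the $y_r^2$ as independent summands and leads to the error bar $\sqrt d\,\|y\|_4^2$. Up to a constant, this is the case $\alpha=2$ of (3). On a unit output with $N$ equal nonzero coordinates it gives $\sqrt{d/N}$, whereas $\rho(y^2)\le2\beta+2d/N$. The gain comes from using the fact that every column has norm exactly one.

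### 2.2 Techniques of Independent Interest

#### 2.2.1 A Two-Point Inequality

For $\theta\in[0,1]$ put

$$p_\theta(u)=\theta+(1-\theta)e^{-u^2}=e^{-u^2}\big(1+\theta(e^{u^2}-1)\big),\qquad g_\theta(u)=\partial_\theta\log p_\theta(u)=\frac{e^{u^2}-1}{1+\theta(e^{u^2}-1)}.$$

The function $-\log p_\theta$ is a softly truncated square, in the spirit of Catoni's influence functions [2]. The next lemma bounds the effect of a collision by a product of two derivatives in $\theta$.

**Lemma 9.** *For real $u,h$, for $\theta\in[0,1]$ and for $\nu\in\{-1,1\}$,*

$$\tfrac12\big(p_\theta(u+h)^\nu+p_\theta(u-h)^\nu\big)\le p_\theta(u)^\nu p_\theta(h)^\nu\big(1+2g_\theta(u)g_\theta(h)\big).$$

#### 2.2.2 Exponential Moments

We expose the columns one at a time, as Li [10] does for sub-Gaussian columns. The new step is to pay for collisions by moving $\theta$.

**Lemma 10.** *Let $\Lambda(y)=\max_{\theta\in[0,1]}\big\{\sum_r\log(1+\theta(e^{y_r^2}-1))-m\theta^2/4\big\}$. Then every $x$ satisfies*

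$$\mathbb E\,e^{Z-\Lambda(y)}\le1.$$

**Lemma 11.** *If $\rho(\tilde x^2)\le d$, then $\mathbb E\,e^{-Z}\le e^{2ed}$.*

#### 2.2.3 Heavy Coordinates Survive

Let $T_N(w)$ be the sum of the $N$ largest numbers $|w_r|$.

**Lemma 12.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all $x$ and all integers $s\le N\le m/100$,*

$$\Pr\big[T_N(y^2)<c_\gamma T_N(\tilde x^2)\big]\le\max\big\{e^{-(1-\gamma)H_{\rm col}},\ (33N/m)^{10s}\big\}.$$

### 2.3 Proof Outline

Lemma 10 bounds the stretching at one prescribed value of $\rho(y^2)$. Chebyshev's inequality leaves only $d^2$ values to consider. Together with Lemma 11, this gives Theorem 1.

For the other results we show that $\rho$ is determined, up to a constant, by its values on flat vectors. Theorem 5 then needs Lemma 12 for a single $N$, and Theorem 6(b) needs only a count of collisions for flat inputs.

### 2.4 Organization

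Section 3 collects properties of $\rho$, and Section 4 proves the lemmas. Section 5 lists open problems. Appendix A completes the proofs of the theorems and the corollary.

## 3 Preliminaries

### 3.1 Basic Notation

Logarithms are natural. The columns of $A$ are $a_1,\dots,a_n$, and $h_i=x_i/\sqrt s$. Vectors are padded with zeros when needed, and $\mathbf 1_N$ has $N$ ones. We assume $x\neq0$, since the other case is trivial.

A symmetric norm is monotone in the numbers $|w_r|$. Keeping the $N$ largest of them and averaging over their permutations gives

$$\|w\|_*\ge\|\mathbf 1_N\|_*\,T_N(w)/N. \tag{4}$$

### 3.2 Auxiliary Inequalities

Cauchy–Schwarz, applied to the exponential series, gives $(e^{|uh|}-1)^2\le(e^{u^2}-1)(e^{h^2}-1)$. Hence

$$\cosh(2uh)-1=2\sinh^2(uh)\le2(e^{u^2}-1)(e^{h^2}-1). \tag{5}$$

The terms of $Z=2\sum_{i<j}x_ix_j\langle a_i,a_j\rangle$ are orthogonal, and $\mathbb E\langle a_i,a_j\rangle^2=1/m$. Therefore

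$$\mathbb EZ^2\le2\|x\|_2^4/m. \tag{6}$$

### 3.3 The Orlicz Norm

The function $\Psi$ is convex, and $\beta u\le\Psi(u)\le u$ for $u\ge0$. On $[0,1]$ we also have $\Psi(u)\le2\beta u$. Its inverse is $\Psi^{-1}(z)=\log(1+(e^z-1)/\beta)$. These facts give the following.

**Proposition 13.** *The function $\rho$ is a symmetric norm with $\beta\|w\|_1\le\rho(w)\le\|w\|_1$. If $\sum_r\Psi(d|w_r|/t)\le Kd$ with $K\ge1$, then $\rho(w)\le Kt$. Moreover,*

$$\varphi(N):=\rho(\mathbf 1_N)=\frac d{\Psi^{-1}(d/N)}\le\min\{N,\ d/\ell_N\},\qquad \ell_N:=\log\big(1+\sqrt{dm}/N\big).$$

**Proposition 14.** *We have $\rho(w)\le2\beta\|w\|_1+2T_d(w)$, and $T_d(w)\le d^{1-1/\alpha}\|w\|_\alpha$.*

*Proof.* The $d$ largest entries have $\rho$-norm at most $T_d(w)$. The others are at most $T_d(w)/d$ in absolute value. For them, $t=\max\{T_d(w),2\beta\|w\|_1\}$ is feasible in (2), because $\Psi(u)\le 2\beta u$ on $[0,1]$. The second claim is Hölder's inequality. ∎

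Put $N_0=\sqrt{dm}/100=\beta m/100$, and define

$$\mu(w)=\max\{\varphi(N)T_N(w)/N:\ s\le N\le N_0\},$$

with $\mu=0$ if the range is empty. By (4), $\mu\le\rho$.

**Proposition 15.** *If the $s$ largest numbers $|w_r|$ are equal, then $\rho(w)\le14\mu(w)+308\beta\|w\|_1$.*

*Proof.* We first show that every $w$ satisfies

$$\rho(w)\le14\sup_{N\ge1}\varphi(N)T_N(w)/N. \tag{7}$$

Assume $w_1\ge w_2\ge\dots\ge0$, and scale so that the supremum is $d$. Then $T_N(w)\le N\Psi^{-1}(d/N)$ for all $N$. For $r>d$ this gives

$$w_r\le T_r(w)/r\le\log\big(1+2d/(\beta r)\big),$$

and in particular $\|w\|_1\le2d/\beta$. We split $\sum_r\Psi(w_r/2)$ into three ranges.

- *$r\le d$.* Let $L=\log(1/\beta)$. From $\Psi^{-1}(z)\le z+L$ we get $T_N(w)\le d+NL$, so $\sum_r(w_r-L)_+\le d$. Since $\Psi(u)\le\log2+(u-L)_+$, these terms contribute at most $2d$.
- *$d<r\le d/\beta$.* Here $\Psi(w_r/2)\le\beta(e^{w_r/2}-1)\le\sqrt{2\beta d/r}$. These terms contribute at most $3d$.
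- *$r>d/\beta$.* Here $w_r\le\log3$, so $\Psi(w_r/2)\le\beta w_r$. These terms contribute at most $2d$.

Proposition 13 with $t=2d$ and $K=7$ gives (7).

Under the hypothesis, the terms of (7) with $N<s$ are at most the term with $N=s$. For $N>N_0$, put $z=\sqrt{dm}/N<100$. Then $\varphi(N)/N\le\beta z/\log(1+z)\le22\beta$. The claim follows. ∎

## 4 Proofs

### 4.1 The Two-Point Inequality

*Proof of Lemma 9.* Put $U=e^{u^2}-1$, $V=e^{h^2}-1$, $Q=e^{u^2+h^2}$ and $c=\cosh(2uh)-1$. By (5), $0\le c\le2UV$. Define

$$D=Qp_\theta(u)p_\theta(h)=(1+\theta U)(1+\theta V),\qquad F=\theta Q+1-\theta=D+\theta(1-\theta)UV.$$

The numbers $X_\pm=Qp_\theta(u\pm h)=\theta Q+(1-\theta)e^{\mp2uh}$ satisfy

$$\tfrac12(X_++X_-)=F+(1-\theta)c\le D+(1-\theta)(2+\theta)UV\le D+2UV,$$

$$X_+X_-=F^2+2\theta(1-\theta)Qc\ge D^2.$$

Since $UV/D=g_\theta(u)g_\theta(h)$, the first line is the case $\nu=1$. Dividing it by the second line gives the case $\nu=-1$. ∎

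For $z\in\mathbb R^m$ let $P_\theta(z)=\prod_rp_\theta(z_r)$. For fixed $z$ and $\nu=\pm1$ we obtain

$$\mathbb E\,P_\theta(z+x_ia_i)^\nu\le P_\theta(z)^\nu\,p_\theta(h_i)^{\nu s}\Big(1+\frac2m\,g_\theta(h_i)\sum_rg_\theta(z_r)\Big)^s. \tag{8}$$

To see this, condition on the support $S$ of $a_i$ and apply Lemma 9 in each row of $S$. Then use Maclaurin's inequality: for nonnegative $b_1,\dots,b_m$ and a uniform $s$-subset $S$, we have $\mathbb E\prod_{r\in S}b_r\le(\frac1m\sum_rb_r)^s$.

### 4.2 Stretching

*Proof of Lemma 10.* Consider the potential

$$M(z)=\min_{\theta\in[0,1]}\frac{e^{m\theta^2/4}}{P_\theta(z)}=e^{\|z\|_2^2-\Lambda(z)}.$$

The columns are independent and $M(0)=1$. So it suffices to show that $\mathbb EM(z+x_ia_i)\le e^{x_i^2}M(z)$ for each fixed $z$.

Let $\theta$ attain the minimum at $z$, and use this same $\theta$ to bound $M(z+x_ia_i)$. If $\theta=1$, then $P_\theta\equiv1$ and $M(z+x_ia_i)\le M(z)$.

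If $\theta<1$, the right derivative of $m\theta^2/4-\log P_\theta(z)$ is nonnegative. This means that $\frac2m\sum_rg_\theta(z_r)\le\theta$. By (8) with $\nu=-1$, and since $g_\theta(h)\le e^{h^2}-1$,

$$\mathbb EM(z+x_ia_i)\le M(z)\left(\frac{1+\theta(e^{h_i^2}-1)}{p_\theta(h_i)}\right)^s=M(z)\,e^{sh_i^2}=M(z)\,e^{x_i^2}.\qquad∎$$

### 4.3 Shrinking

*Proof of Lemma 11.* The hypothesis says that $s\sum_i\Psi(h_i^2)\le d$. Put $\Delta_i=2s\,g_\beta(h_i)/m$, and define backwards

$$\theta_n=2\beta,\qquad\theta_{i-1}=\theta_i\,e^{\Delta_i/(2\beta)}.$$

The inequality $t/(1+t)\le\log(1+t)$ gives $\beta g_\beta(h)\le\Psi(h^2)$. Hence $\sum_i\Delta_i/(2\beta)\le d/(m\beta^2)=1$, and so $2\beta\le\theta_i\le2e\beta\le1$ for all $i$.

Fix $i$ and $z$, and write $g_r=g_{\theta_i}(z_r)\in[0,1/\theta_i]$. By convexity of the exponential,

$$e^{\Delta_ig_r}\le1+\theta_ig_r\big(e^{\Delta_i/\theta_i}-1\big)\le1+(\theta_{i-1}-\theta_i)g_r=\frac{p_{\theta_{i-1}}(z_r)}{p_{\theta_i}(z_r)}.$$

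Since $g_\theta$ decreases in $\theta$, the last factor of (8) at $\theta=\theta_i$ is at most $\prod_re^{\Delta_ig_r}$. So (8) with $\nu=1$ gives

$$\mathbb EP_{\theta_i}(z+x_ia_i)\le p_{\theta_i}(h_i)^s\,P_{\theta_{i-1}}(z).$$

We iterate this, and use $\log(1+Kt)\le K\log(1+t)$ for $K\ge1$:

$$\mathbb Ee^{-\|y\|_2^2}\le\mathbb EP_{\theta_n}(y)\le\prod_ip_{\theta_i}(h_i)^s\le\exp\Big(-\|x\|_2^2+2es\sum_i\Psi(h_i^2)\Big)\le e^{-\|x\|_2^2+2ed}.\qquad∎$$

### 4.4 Heavy Coordinates

*Proof of Lemma 12.* Assume $|x_1|\ge|x_2|\ge\cdots$. Put $j=\lfloor N/s\rfloor$ and $W=\sum_{i\le j}x_i^2$, so that $T_N(\tilde x^2)\le2W$.

*Case 1: $W\le40x_1^2$.* Choose $\omega\in(0,1)$ with $\omega+3\omega\log(e/\omega)\le\gamma$. Condition on all columns but the first. Suppose that two values $a,a'$ of that column both give $T_N(y^2)<\omega x_1^2/4$. The map $u\mapsto T_N(u^2)^{1/2}$ is a norm, so $T_N((a-a')^2)<\omega$. As $N\ge s$, the two vectors differ in fewer than $\omega s$ coordinates.

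With $k=\lfloor\omega s\rfloor$, there are therefore at most $\binom sk\binom mk2^k$ such values. The logarithm of this number is at most

$$\omega s\big(\log(2m/s)+2\log(e/\omega)\big)\le\gamma H_{\rm col},$$

because $H_{\rm col}\ge s\log(2m/s)\ge s\log2$. So, except with probability $e^{-(1-\gamma)H_{\rm col}}$, we have $T_N(y^2)\ge\omega x_1^2/4\ge\omega T_N(\tilde x^2)/320$.

*Case 2: $W>40x_1^2$.* Condition on $z=\sum_{i>j}x_ia_i$, and let $R$ index the $N$ largest numbers $|z_r|$. Expose the nonzero entries of columns $j,j-1,\dots,1$ one by one. Each entry is uniform among the rows that its column has not yet used. Give the entries of column $i$ weight $h_i^2$, so that the total weight is $W$.

Call an entry *bad* if it lands in $R$ or in the row of an earlier entry. Given the past, this has probability at most $2N/(m-s)\le q:=3N/m$. The total bad weight $B$ therefore satisfies

$$\mathbb Ee^{\lambda B/h_1^2}\le\exp\big(q(e^\lambda-1)W/h_1^2\big)\qquad(\lambda\ge0).$$

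Taking $e^\lambda=1/(4q)$ gives

$$\Pr[B\ge W/4]\le(4eq)^{W/(4h_1^2)}\le(33N/m)^{10s}.$$

Suppose that $B<W/4$. Let $I$ be the set of rows outside $R$ that received exactly one entry. An entry outside $I$ is either bad, or is the first in its row and is followed there by a bad entry of at least the same weight. Thus $\|(y-z)_I\|_2^2\ge W-2B>W/2$.

The vectors $y$ and $z$ differ in at most $N$ coordinates. So the $r$-th largest coordinate of $y^2$ is at least the $(N+r)$-th largest coordinate of $z^2$. Since $I$ avoids $R$ and $|I|\le N$, it follows that $\|z_I\|_2^2\le T_N(y^2)$. Therefore

$$\sqrt{W/2}\le\|y_I\|_2+\|z_I\|_2\le2\,T_N(y^2)^{1/2},$$

and $T_N(y^2)\ge T_N(\tilde x^2)/16$. The constant $c_\gamma=\omega/320$ covers both cases. ∎

## 5 Conclusion

Stretching by a sparse embedding is governed by the entropy of the output, and shrinking by the entropy of the input, through the same norm. Shrinking is also visible in the output until $\log(1/\delta)$ reaches the entropy of a column. We leave two questions open.

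- Can the constant 7 in Theorem 1 be lowered to $2+o(1)$?
- Is the factor $\log m$ in Corollary 7 necessary?

## A Concluding the Main Results

### A.1 Proof of Theorem 1

Suppose that $\sum_r\Psi(z_r^2)\le d$. Writing $\theta=\tau\beta$, we get

$$\Lambda(z)\le d\cdot\max_{\tau\ge0}\big(\max\{1,\tau\}-\tau^2/4\big)=d.$$

So for each fixed $t>0$, Lemma 10 applied to $\sqrt{d/t}\,x$ gives

$$\mathbb E\big[e^{dZ/t}\,\mathbf 1\{\rho(y^2)\le t\}\big]\le e^d. \tag{9}$$

Normalize $\|x\|_2=1$. Let $\kappa\in\{2,6\}$, and put $t_j=\beta e^{j/(2d)}$ for $0\le j\le d^2$. On the event $Z>\kappa\rho(y^2)$ we have $\|y\|_2>1$, and hence $\rho(y^2)\ge t_0$. There are two possibilities.

- If $\rho(y^2)>t_{d^2}$, then $Z>\kappa\beta e^{d/2}$, and we apply (6).
- If $t_{j-1}\le\rho(y^2)\le t_j$, then $dZ/t_j>\kappa de^{-1/(2d)}\ge\kappa d-\kappa/2$, and we apply (9).

Summing over the cases,

$$\Pr[Z>\kappa\rho(y^2)]\le\frac{2e^{-d}}{\kappa^2d}+d^2e^{\kappa/2-(\kappa-1)d}.$$

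This is at most $4d^2e^{-d}$ for $\kappa=2$, and at most $e^{-d}$ for $\kappa=6$.

For the last claim, scale so that $\rho(\tilde x^2)=d$. Lemma 11 gives $\Pr[-Z>7d]\le e^{(2e-7)d}\le e^{-d}$. ∎

### A.2 Proof of Theorem 5

Apply Lemma 12 to the deterministic $N$ that attains $\mu(\tilde x^2)$. Since $33N/m\le\beta$,

$$\Pr\big[\mu(y^2)<c_\gamma\mu(\tilde x^2)\big]\le\max\{e^{-(1-\gamma)H_{\rm col}},\ \beta^{10s}\}. \tag{10}$$

This holds trivially when the range of $N$ is empty.

(a) Put $z=d/s$. From $d\le H_{\rm col}\le s\log(2em/s)$ we get

$$z\le\log(m/d)+\log(2ez)\le\log(m/d)+z/2+\log4.$$

Hence $z\le5\log(m/d)$, which means $\beta^{10s}\le e^{-d}$. So the right side of (10) is at most $e^{-d}$.

By Theorem 1, Proposition 15 and (10), with probability at least $1-3e^{-d}$ we have both $Z\le6\rho(y^2)$ and

$$-Z\le98c_\gamma^{-1}\mu(y^2)+2156\beta\big(\|y\|_2^2-Z\big).$$

Choose $c_0$ so that $2156\beta\le1/2$. Both $\mu(y^2)$ and $\beta\|y\|_2^2$ are at most $\rho(y^2)$. Rearranging gives $-Z\le(196/c_\gamma+4312)\rho(y^2)$.

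(b) Take $x=(t,-t)$ with $2t^2>U(0)$. The two columns coincide with probability $e^{-H_{\rm col}}$, and then $y=0$ and $|Z|=2t^2$. ∎

### A.3 Proof of Theorem 6(a)

The argument compares an independent sum with its disjoint version, in the manner of Johnson and Schechtman [7].

Scale so that $\rho(\tilde x^2)=d$, that is, $\frac sm\sum_i\Psi(h_i^2)=\beta^2$. Each $y_r$ is distributed as $\sum_i\eta_i\sigma_ih_i$, with independent $\eta_i\sim\mathrm{Bern}(s/m)$ and independent signs $\sigma_i$. Let $t_0=\sqrt{2\log(1/\beta)}>1$. Split the sum as $Y+Y'$, where $Y'$ collects the terms with $|h_i|>t_0$.

For those terms, $\Psi(h_i^2)\ge h_i^2-\log(1/\beta)\ge h_i^2/2$. Hence $\mathbb E\Psi(Y'^2)\le\mathbb EY'^2\le2\beta^2$.

For the other terms, $\beta(e^{h_i^2/2}-1)\le1$, so $\beta(e^{h_i^2/2}-1)\le2\Psi(h_i^2/2)\le\Psi(h_i^2)$. Summing over them gives

$$\frac sm\sum_{|h_i|\le t_0}(e^{h_i^2/2}-1)\le\beta.$$

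In particular $\mathbb EY^2\le2\beta$. By (5), for $0\le\lambda\le t_0$,

$$\mathbb E\cosh(\lambda Y)\le\exp\big(2\beta e^{\lambda^2/2}\big)\le1+7\beta e^{\lambda^2/2}.$$

For $t\ge1$, take $\lambda=\min\{t,t_0\}$ and use $\cosh(\lambda t)-1\ge e^{\lambda t}/6$. Markov's inequality gives

$$\Pr[|Y|>t]\le\begin{cases}42\beta e^{-t^2/2},&1\le t\le t_0,\\ 42\beta^2e^{-t_0(t-t_0)},&t>t_0.\end{cases}$$

Since $\Psi'(u)\le\min\{1,\beta e^u\}$, integrating the tail yields

$$\mathbb E\Psi(Y^2/4)\le\beta\,\mathbb EY^2+21\beta^2\int_1^{t_0}te^{-t^2/4}\,dt+21\beta^2\int_{t_0}^\infty te^{-t_0(t-t_0)}\,dt=O(\beta^2).$$

By convexity, $\mathbb E\sum_r\Psi(y_r^2/16)=O(m\beta^2)=O(d)$. Proposition 13 gives $\rho(y^2)\le16\max\{d,\sum_r\Psi(y_r^2/16)\}$, and the claim follows. ∎

### A.4 Proof of Theorem 6(b)

**Claim 16.** *For $s\le N\le N_0$ we have $\|\mathbf 1_N\|_*\ge\varphi(N)/64$.*

*Proof of Claim.* We use flat inputs, as in the lower bounds of [4, 5, 8]. Put

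$$K=s\lceil N/s\rceil\in[N,2N],\qquad t=\min\{N,\lfloor d/(4\ell_N)\rfloor\}.$$

Since $4<\ell_N\le\log m\le d/4$, we have $1\le t\le d/16$ and $t\ge\varphi(N)/8$.

Let $x$ have $2K/s$ coordinates equal to $\sqrt s$. Then $y$ is built from $2K$ entries $\pm1$, which we expose column by column. Consider the following event:

- the first $K$ entries land in distinct rows;
- exactly $t$ of the last $K$ entries land, with matching signs, in distinct rows among those;
- all other entries land in empty rows.

Each entry finds an empty row with conditional probability at least $1-2K/m$. So the event has probability at least

$$\binom Kt\frac{K(K-1)\cdots(K-t+1)}{(2m)^t}\Big(1-\frac{2K}m\Big)^{2K}\ge\Big(\frac{N^2}{2etm}\Big)^te^{-32N^2/m}>e^{-d}.$$

The last step uses $\log(2etm/N^2)\le2\ell_N$ and $32N^2/m<d/2$.

By the hypothesis on the norm, some outcome in this event has $Z\le\|y^2\|_*$. On the event, $Z=2t$ and $\|y^2\|_*\le4\|\mathbf 1_{2K}\|_*\le16\|\mathbf 1_N\|_*$. Thus $\|\mathbf 1_N\|_*\ge t/8\ge\varphi(N)/64$. ∎

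By Claim 16 and (4), $\mu(w)\le64\|w\|_*$ for all $w\in\mathbb R^m$. For $s=1$, Proposition 15 applies to every $w$, and this finishes the proof.

For general $s$, note that $4\log m\le d\le m/30$ forces $m\ge800$, and that $H_{\rm col}\ge\log(2m)$. Consider three events.

- $\mu(y^2)\ge c_{1/2}\,\mu(\tilde x^2)$. By (10), this fails with probability at most $1/40$.
- $\|y\|_2^2\ge\|x\|_2^2/2$. By (6), this fails with probability at most $1/100$.
- $\rho(y^2)\le20C\rho(\tilde x^2)$, with $C$ from part (a). This fails with probability at most $1/20$.

When all three hold, Proposition 15 applied to $\tilde x^2$ gives

$$\rho(y^2)=O\big(\mu(\tilde x^2)+\beta\|x\|_2^2\big)=O\big(\|y^2\|_*+\beta\|y\|_2^2\big).\qquad∎$$

### A.5 Proof of Corollary 7

Fix an orthonormal basis of the subspace. By Hoeffding's inequality, all coordinates of its images are at most $\sqrt{2d}$ in absolute value, except with probability $2mke^{-d}$. In that case $A$ has norm at most $m^2$ on the subspace.

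Apply the first bound of Theorem 1 on an $m^{-6}$-net of the unit sphere with at most $(3m^6)^k$ points. The total failure probability is at most

$$\big(2mk+4d^2(3m^6)^k\big)e^{-d}\le m^{10k}e^{-d}\le e^{-d/2}.$$

A unit vector $x$ and its nearest net point $x'$ satisfy $\|(Ax)^2-(Ax')^2\|_1\le2m^{-2}$. Since $\rho\le\|\cdot\|_1$, we get $Z\le2\rho(y^2)+6m^{-2}$. If $Z>0$, then $\rho(y^2)\ge\beta\ge6m^{-2}$, so $Z\le3\rho(y^2)$. Homogeneity extends this to the whole subspace. ∎
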